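\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Sph}{\mathcal S}
\newcommand{\xhat}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Output Feedback Stabilization of Dissipative State-Affine Systems with Two or Three Controller States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dissipative state-affine system that is detectable at the target and locally stabilizable by state feedback is known to be stabilizable through an observer with as many states as the plant. We show that two controller states suffice, whatever the dimension of the plant. The controller is continuous, time-invariant and globally stabilizing. One of its states is an angle whose value is left free, so the attractor is a circle. State feedback stabilizability can be weakened to local asymptotic controllability with small inputs, which is necessary, as is detectability. If the state feedback yields a Hurwitz linearization, three states suffice to obtain a globally asymptotically stable equilibrium point. Without this last hypothesis, no fixed number of states always yields an asymptotically stable equilibrium point.
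\end{abstract}

{\small Keywords: Dynamic output feedback, Controller order, Dissipative systems, Detectability, Asymptotic stability}

\section{Introduction}

A \emph{state-affine} system with linear output has the form
\begin{equation}\label{E:sys}
\dot x=A(u)x+B(u),\qquad y=Cx,
\end{equation}
with state $x\in\R^n$, input $u\in\U\subset\R^m$ and output $y\in\R^p$. It is called \emph{dissipative} when a single positive definite matrix $P$ satisfies
\begin{equation}\label{E:diss}
PA(u)+A(u)'P\leq0\qquad\text{for all }u\in\U.
\end{equation}
Models of power converters and heat exchangers belong to this class. They typically have inputs that destroy observability, which complicates their stabilization at the target $0$ from the output alone.

Sacchelli, Brivadis, Andrieu, Serres and Gauthier \cite[Theorem 4]{source} proved that such inputs are no obstacle. If a dissipative system has a locally stabilizing state feedback and $(C,A(0))$ is detectable, then applying the feedback to a small-gain Luenberger observer gives semi-global stabilization. With a variable gain, their result becomes global in the plant state \cite[Theorem 17]{source}. An earlier separation principle for dissipative drifts is in \cite{GK}, and a state feedback counterpart for weakly contractive systems is in \cite{contractive}. Later works \cite{switched,templates,analytic} obtain semi-global results without dissipativity, using hybrid controllers and observability at the target.

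All these controllers contain a copy or an observer of the plant, so their order grows with $n$. For linear plants, it is known that sampling and time dependence can replace most of this memory \cite{Kabamba,AW}. We know of no bound independent of $n$ for the class considered in \cite{source}.

In this paper, we lower the order from $n$ to $2$, under weaker assumptions than those of \cite{source}. A dissipative system that is detectable at the target and locally asymptotically controllable with small inputs is globally stabilized by a continuous time-invariant controller with two states, an amplitude and an angle. The plant state, the input and the amplitude tend to $0$. The angle is left free, like the timer in \cite{templates}. One may ask instead for an asymptotically stable equilibrium point, as in \cite{source}. We show that order $3$ then suffices if some state feedback yields a Hurwitz linearization, and that no bound independent of $n$ exists under the assumptions of \cite{source} alone.

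Section~\ref{sec:main} contains the statements and Section~\ref{sec:proof} their proofs. Section~\ref{sec:appli} gives two examples.

\section{Main results}\label{sec:main}

\subsection{Problem statement}

Let $A:\R^m\to\R^{n\times n}$ and $B:\R^m\to\R^n$ be continuous with $B(0)=0$, and let $\U\subset\R^m$ be any set containing $0$. We write $A_0=A(0)$ and $F_u(x)=A(u)x+B(u)$. For $\delta>0$, $\U_\delta$ is the path component of $0$ in $\{u\in\U\mid |u|\leq\delta\}$. We set $t_+=\max\{t,0\}$, and $\sat_S$ is the projection of $\R$ onto $[-S,S]$.

A \emph{controller of order $q$} is a system
\begin{equation}\label{E:ctrl}
\dot z=g(z,y),\qquad u=k(z,y)\in\U,
\end{equation}
with $g$ and $k$ continuous, evolving on a manifold $Z$ of dimension $q$ (possibly with boundary). It \emph{stabilizes} \eqref{E:sys} locally (resp.\ globally) with \emph{rest set} $K$ if $K\subset Z$ is non-empty and compact, $k(\cdot,0)=0$ on $K$, and $\{0\}\times K$ is locally (resp.\ globally) asymptotically stable for the closed loop. Solutions must exist from every initial condition, and stability and convergence are required of all solutions. Our goal is to make $q$ small.

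\subsection{Statement of the results}

The first assumption concerns open-loop inputs only.

\begin{assum}[Local asymptotic controllability]\label{A:ctrb}
For each $\delta>0$, every initial condition in some neighborhood of $0$ admits a continuous input $u:\R_+\to\U_\delta$ for which the solution of \eqref{E:sys} satisfies $|x(t)|\leq\delta$ for all $t\geq0$ and $x(t)\to0$.
\end{assum}

The other two are taken from \cite{source}.

\begin{assum}[Dissipativity]\label{A:diss}
Inequality \eqref{E:diss} holds for some positive definite $P$.
\end{assum}

\begin{assum}[Target detectability]\label{A:det}
$(C,A_0)$ is a detectable pair.
\end{assum}

In place of Assumption~\ref{A:ctrb}, the following condition is used in \cite{source}, where $\U$ is the image under $\lambda$ of the basin of attraction.
\begin{itemize}
\item[(S)] There is a continuous map $\lambda$ from a neighborhood of $0\in\R^n$ to $\U$, with $\lambda(0)=0$, such that $0$ is locally asymptotically stable for $f:x\mapsto F_{\lambda(x)}(x)$.
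\end{itemize}
Taking $u(t)=\lambda(x(t))$ shows that (S) implies Assumption~\ref{A:ctrb}. Our main theorem therefore covers every system to which \cite[Theorem 4]{source} applies.

\begin{thm}\label{T:two}
Under Assumption~\ref{A:diss}, the following are equivalent.
\begin{itemize}
\item[(i)] Assumptions~\ref{A:ctrb} and~\ref{A:det} hold.
\item[(ii)] Some controller, of any order, stabilizes \eqref{E:sys} locally.
\item[(iii)] For every $\bar u>0$, some controller of order $2$, with $Z=\R_+\times S^1$ and $|k|\leq\bar u$, stabilizes \eqref{E:sys} globally with rest set $\{0\}\times S^1$.
\end{itemize}
\end{thm}

The next two theorems concern rest sets reduced to a point.

\begin{thm}\label{T:three}
Suppose that Assumptions~\ref{A:diss} and~\ref{A:det} hold, and that {\rm(S)} holds with $f$ differentiable at $0$ and $Df(0)$ Hurwitz. Then for every $\bar u>0$, some controller with $Z=\R^3$ and $|k|\leq\bar u$ makes the origin of $\R^n\times\R^3$ globally asymptotically stable.
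\end{thm}

\begin{thm}\label{T:no}
For every $q\geq1$, there is a system \eqref{E:sys} with $\U=\R^m$ that satisfies Assumptions~\ref{A:diss} and~\ref{A:det}, and {\rm(S)} with a globally stabilizing Lipschitz feedback, but that no controller with $Z=\R^{q'}$, $q'\leq q$, stabilizes locally with rest set $\{0\}$.
\end{thm}

\subsection{Discussion on the results}

\begin{rem}[on Assumption~\ref{A:ctrb}]
This assumption is strictly weaker than (S), see Example~\ref{ex:screw}. The set $\U$ need not be a neighborhood of $0$, so one-sided input constraints are allowed.
\end{rem}

\begin{rem}[on Theorem~\ref{T:two}]
The controller never estimates $x$. Its amplitude, a norm estimator in the spirit of \cite{SW}, selects a precomputed input signal. The output then modulates the speed at which this signal is played. Working around a non-constant trajectory that leaves the target and comes back is the idea of Coron's return method \cite{Coron92}, and the modulation is a damping term of Jurdjevic--Quinn type \cite{JQ}. Lemma~\ref{L:exc} below is related to universal nonsingular controls \cite{Sontag} and to controllability on semidirect products \cite{BJKS}.
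\end{rem}

\begin{rem}[on Theorem~\ref{T:no}]
Compared with \cite{source}, Theorem~\ref{T:two} replaces an equilibrium point by a circle. Theorem~\ref{T:no} shows that an equilibrium point in $\R^n\times\R^q$ cannot be kept with a bounded $q$. Its proof is an unstable version of the homotopy obstruction of \cite{Coron90}. That additional states can remove an obstruction to static stabilization was observed in \cite{CP}.
\end{rem}

\section{Proofs}\label{sec:proof}

After a linear change of coordinates and a scaling of the output, $P=I$ and $|C|\leq1$. Then, along the solutions of \eqref{E:sys} and for almost every $t$,
\begin{equation}\label{E:energy}
\frac12\frac{\diff}{\diff t}|x|^2\leq x'B(u),\qquad \frac{\diff}{\diff t}|x|\leq|B(u)|.
\end{equation}
For $u\in\U$, let $E(u)$ be the largest $A(u)$-invariant subspace of $\ker(A(u)+A(u)')$. A solution of $\dot\eps=A(u)\eps$ has constant norm on a non-trivial interval if and only if it lies in $E(u)$. If $(C,A(u))$ is detectable and $I$ is an open interval, then every linear form on $E(u)$ can be written
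\begin{equation}\label{E:form}
\eps\mapsto\int_I\psi(t)'Ce^{tA(u)}\eps\diff t,\qquad\psi\in C_c^\infty(I,\R^p).
\end{equation}
Indeed, if all these forms vanish at $\eps\in E(u)$, then $Ce^{tA(u)}\eps\equiv0$, so $e^{tA(u)}\eps\to0$ and $\eps=0$.

In Sections~\ref{sec:exc} to~\ref{sec:conv}, the lemmas are stated under Assumptions~\ref{A:ctrb}, \ref{A:diss} and~\ref{A:det}. Fix $L$ such that $A_0-LC$ is Hurwitz, and write $\dot x=(A(u)-LC)x+Ly+B(u)$. A quadratic Lyapunov function of $A_0-LC$ provides a norm $\|\cdot\|$ and constants $\delta_0,M>0$ such that, whenever $|u|\leq\delta_0$, the pair $(C,A(u))$ is detectable and
\begin{equation}\label{E:oss}
\frac{\diff}{\diff t}\|x\|\leq-|x|+M(|y|+|B(u)|),\qquad\|x\|\leq M|x|.
\end{equation}

\subsection{An exciting input}\label{sec:exc}

\begin{lem}\label{L:exc}
For all $\delta,T>0$, there is a piecewise constant input $w$ with values in $\U_\delta$ and duration less than $T$ with the following property. Let $\xhat$ be the corresponding solution of \eqref{E:sys} starting from $0$. If $\dot\eps=A(w)\eps$, $|\eps|$ is constant and $\eps'F_w(\xhat)=0$ almost everywhere, then $\eps=0$.
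\end{lem}

\begin{proof}
The norm $|\eps|$ is constant if and only if $(A(w)+A(w)')\eps=0$ almost everywhere. So the initial values of the solutions $\eps$ with these properties form a linear subspace, which can only shrink when $w$ is prolonged. Among the inputs of duration less than $T$, choose $w$ minimizing its dimension. Suppose that it contains a non-zero vector, and let $(x_1,\eps_1)$ be the corresponding final value of $(\xhat,\eps)$.

Let $G$ be the group of affine maps generated by the flows of the $F_u$, $u\in\U_\delta$, and let $R_g$ be the linear part of $g\in G$. By minimality, both properties of $\eps$ persist under every short prolongation of $w$. Hence
\begin{equation}\label{E:sing}
(A(u)+A(u)')R_g\eps_1=0,\qquad(R_g\eps_1)'F_u(gx_1)=0
\end{equation}
for all $u\in\U_\delta$ and all $g=e^{t_kF_{u_k}}\cdots e^{t_1F_{u_1}}$ with small $t_i>0$. By analyticity in $(t_1,\dots,t_k)$, \eqref{E:sing} holds for all $g\in G$.

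The span $E$ of the vectors $R_g\eps_1$ is invariant under each $A(u)$, $u\in\U_\delta$, and $A(u)'=-A(u)$ on $E$. So the orthogonal projection onto $E$ commutes with these matrices and maps \eqref{E:sys} to a state-affine system on $E$. This system satisfies \eqref{E:sing}, and its states near $0$ can be steered asymptotically to $0$ with inputs in $\U_\delta$. We may thus assume that $E=\R^n$, so that every $R_g$ is orthogonal.

Let $\mathfrak g$ be the span of the affine vector fields $g_*F_u$, where $(g_*X)(gx)=R_gX(x)$. By \eqref{E:sing}, $\eps_1'X(x_1)=0$ for all $X\in\mathfrak g$. Let $V\subset\R^n$ be the space of constant fields in $\mathfrak g$, and $\Pi$ the orthogonal projection onto $V^\perp$. Then $\Pi\eps_1=\eps_1$, and $\Pi$ commutes with every $R_g$. Taking linear parts embeds $\mathfrak g/V$ in $\R^{n\times n}$. There, $g_*$ acts as conjugation by $R_g$, so it preserves the Frobenius inner product. Choose $X_1,\dots,X_d\in\mathfrak g$ inducing an orthonormal basis of $\mathfrak g/V$, and set
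\[
Q(x)=\sum_{i=1}^d|\Pi X_i(x)|^2 .
\]
This polynomial does not depend on the choice of the $X_i$. Replacing them by the $g_*X_i$ gives $Q(gx)=Q(x)$. Thus $Q$ is a first integral of every $F_u$, $u\in\U_\delta$. By Assumption~\ref{A:ctrb}, $Q=Q(0)$ near $0$, hence everywhere. The affine maps $\Pi X_i$ are then bounded, hence constant, and so is $\Pi X$ for every $X\in\mathfrak g$. Therefore $\eps_1'F_u(x)=\eps_1'F_u(x_1)=0$ for all $x$ and all $u\in\U_\delta$. So $\eps_1'x$ is conserved, which contradicts Assumption~\ref{A:ctrb}.
\end{proof}

\subsection{Steering by speed modulation}

A \emph{program} of length $T\geq0$ is a pair of continuous maps $w:\R\to\U$ and $\sigma:\R\times\R^p\to[\frac12,\frac32]$, with $\sigma$ Lipschitz in its second argument, such that $(w,\sigma)=(0,1)$ for $s\notin(0,T)$. Its trajectories are the solutions, for $s\geq0$, of
\begin{equation}\label{E:prog}
\frac{\diff x}{\diff s}=\sigma(s,Cx)F_{w(s)}(x).
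\end{equation}
This is system \eqref{E:sys} with $u=w(s)$ and $\dot s=1/\sigma(s,y)$. A program thus needs only one state.

\begin{lem}\label{L:prog}
For all $R,\eta>0$, there is a program of some length $T$, with $|w|\leq\eta$, whose trajectories with $|x(0)|\leq R$ satisfy $|x(s)|\leq|x(0)|+\eta$ for all $s$ and $|x(T)|\leq\eta$.
\end{lem}

\begin{proof}
Let $\delta=\min\{\delta_0,\eta/7,R/4\}$. Take $w:[0,T_1]\to\U_\delta$ and $\xhat$ from Lemma~\ref{L:exc}, with $T_1$ so small that $|\xhat|\leq\delta$ and $\xhat(T_1)$ lies in the neighborhood given by Assumption~\ref{A:ctrb}. Set $v=F_w(\xhat)$.

\medskip\noindent\textbf{Step 1: approaching $\xhat$.}
Let $I_i$ be the open intervals on which $w$ has a constant value $u_i$. On $I_i$ we have $\dot v=A(u_i)v$. If $\eps$ solves the same equation and lies in $E(u_i)$, then $\eps'v$ has derivative $\eps'(A(u_i)+A(u_i)')v=0$. So $\eps'v$ is a constant $c_i(\eps)$, linear in $\eps$. By \eqref{E:form}, there is a smooth $\psi$, vanishing near the endpoints of the $I_i$, such that $\int_{I_i}\psi'C\eps=c_i(\eps)$ for all $i$ and all such $\eps$. For $\alpha>0$, set
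\[
\sigma(s,y)=1-\sat_{1/2}\big(\alpha\psi(s)'(y-C\xhat(s))\big).
\]
By \eqref{E:energy}, the solutions of \eqref{E:prog} with $|x(0)|\leq R$ are bounded on $[0,T_1]$ independently of $\alpha$. For small $\alpha$ the saturation is therefore inactive, and $\eps=x-\xhat$ satisfies
\begin{equation}\label{E:err}
\frac{\diff\eps}{\diff s}=\sigma A(w)\eps-\alpha(\psi'C\eps)v,\qquad
\frac{\diff}{\diff s}|\eps|^2\leq-2\alpha(\psi'C\eps)(\eps'v).
\end{equation}

We claim that for small $\alpha$, $|\eps(T_1)|<|\eps(0)|$ whenever $\delta\leq|\eps(0)|\leq R$. Otherwise, take counterexamples with $\alpha\to0$. A subsequence converges uniformly to a non-zero solution of $\dot\eps=A(w)\eps$ with constant norm, and \eqref{E:err} gives $\int_0^{T_1}(\psi'C\eps)(\eps'v)\leq0$ in the limit. This integral equals $\sum_ic_i(\eps)^2$, which is positive by Lemma~\ref{L:exc}. The claim follows.

Fix a small $\alpha$. Then $|\eps(s)|\leq|x(0)|+\delta$ on $[0,T_1]$ if $|x(0)|\leq R$. By compactness, there is $\gamma>0$ such that $|\eps(T_1)|\leq|x(0)|-3\gamma$ if $\delta\leq|x(0)|\leq R$.

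\medskip\noindent\textbf{Step 2: bringing $\xhat$ back.}
Prolong $w$ by the input that Assumption~\ref{A:ctrb} provides for $\xhat(T_1)$, with $\sigma=1$, until $|\xhat|\leq\gamma$. Meanwhile $|\xhat|\leq\delta$ and $|\eps|$ does not increase. So $|x|\leq|x(0)|+2\delta$ throughout, and the final norm is at most $|x(0)|-2\gamma$ if $\delta\leq|x(0)|\leq R$.

At each jump of $w$, insert a path in $\U_\delta$ joining the two values, with $\sigma=1$. Join both ends to $0$ in the same way. As the duration of these insertions tends to $0$, so does their effect, uniformly for $|x(0)|\leq R$. We obtain a program for which the two bounds hold with $3\delta$ and $\gamma$ in place of $2\delta$ and $2\gamma$.

\medskip\noindent\textbf{Step 3: repetition.}
After $i$ runs of this program, $|x|\leq\max\{|x(0)|-i\gamma,4\delta\}\leq R$. At all times, $|x|\leq|x(0)|+7\delta$. It remains to concatenate $\lceil R/\gamma\rceil$ runs.
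\end{proof}

\begin{lem}\label{L:fam}
For all $c\in(0,1]$ and $\bar u>0$, there are programs $(w_r,\sigma_r)$ of length $T(r)$, $r>0$, with the following properties. The maps $T(r)$, $w_r(s)$ and $\sigma_r(s,y)$ are continuous in $(r,s,y)$, and
\begin{equation}\label{E:small}
|w_r|\leq\min\{\bar u,\delta_0,r\},\qquad|B(w_r)|\leq\min\{r,r^2\}.
\end{equation}
The trajectories with $|x(0)|\leq r$ satisfy $|x(s)|\leq2r$ for all $s$ and $|x(T(r))|\leq cr$.
\end{lem}

\begin{proof}
For $j\in\mathbb Z$, let $\mathcal P_j$ be a program of length $T_j$ given by Lemma~\ref{L:prog} with $R=2^{j+3}$ and $\eta=\eta_j\leq c2^{j-1}/6$. Take $\eta_j$ so small that its input satisfies \eqref{E:small} with $r=2^{j-1}$. For $\rho\in[0,1]$, let $\mathcal P_j^\rho$ be obtained from $\mathcal P_j$ by the substitution
\[
s\mapsto\min\{s,\ \rho T_j-k_j(s-\rho T_j)\},\qquad k_j>0.
\]
This program, of length $\rho T_j(1+1/k_j)$, plays $\mathcal P_j$ up to $\rho T_j$ and then rewinds it at speed $k_j$. By \eqref{E:energy}, we can fix $k_j$ so large that rewinding increases $|x|$ by at most $\eta_j$. From an initial state of norm at most $2^{j+3}$, $\mathcal P_j^\rho$ then increases $|x|$ by at most $2\eta_j$, and $\mathcal P_j^1$ ends with $|x|\leq2\eta_j$.

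Let $\rho_j:(0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[2^j,2^{j+1}]$ and to $0$ outside $(2^{j-1},2^{j+2})$. Define $(w_r,\sigma_r)$ by concatenating the programs $\mathcal P_j^{\rho_j(r)}$ in increasing order of $j$. This is locally a finite concatenation, so it is continuous in $r$. At most three terms have positive length. They satisfy \eqref{E:small}, $2\eta_j\leq cr/3$ and $2r\leq2^{j+3}$, and one of them has $\rho_j(r)=1$. The estimates follow.
\end{proof}

\subsection{A bound on the transients}

The length $T(r)$ may be very large for small $r$. The controller will therefore run faster through a program when $|y|>2r$, which signals that $r$ was chosen too small. The next lemma bounds the growth of $x$ in that case.

\begin{lem}\label{L:bound}
There is $\Lambda\geq1$, depending only on $M$, with the following property. Let $r\geq0$, and let $x$ solve \eqref{E:sys} on $[t_0,t]$ with an input in $\U$ satisfying the bounds \eqref{E:small}. If $\int_{t_0}^t(|y|-2r)_+\leq1$, then $|x(t)|\leq\Lambda(|x(t_0)|+r)$.
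\end{lem}

\begin{proof}
The case $r=0$ follows from \eqref{E:energy}, so we may assume that $r>0$ and $|x(t)|>(3M+1)r$. Let $[t',t]\subset[t_0,t]$ be the largest interval ending at $t$ on which $|x|\geq(3M+1)r$. Then $|x(t')|\leq|x(t_0)|+(3M+1)r$. On this interval, \eqref{E:oss} gives $\frac{\diff}{\diff t}\|x\|\leq-r+M(|y|-2r)_+$. Hence $r(t-t')\leq M(|x(t')|+1)$. By \eqref{E:energy},
\[
|x(t)|\leq|x(t')|+\min\{r,r^2\}(t-t')\leq(1+M)|x(t')|+Mr.\qedhere
\]
\end{proof}

\subsection{All trajectories converge to the target}\label{sec:conv}

Let $\mathcal N$ be the unobservable subspace of $(C,A_0)$. By Assumption~\ref{A:det}, there is $T_0>0$ such that $|e^{T_0A_0}x|\leq|x|/(16\Lambda)$ on $\mathcal N$. The angle $\theta$ lives in $S^1=\R/(T_0+3)\mathbb Z$ and is represented in $[0,T_0+3)$. The controller acts when $\theta\in[0,1]$ and updates its amplitude when $\theta\in J=[2,T_0+2]$.

Choose a continuous $b:S^1\to\R_+$, positive exactly on the interior of $J$, with $\int b=\ln4$. Choose a continuous $h:S^1\to[0,1]$, equal to $1$ on $J$ and vanishing exactly on $[0,1]$. The seminorm
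\[
\nu(x)=\int_0^{T_0}b(2+t)\,e^{-\int_t^{T_0}b(2+s)\diff s}\,|Ce^{tA_0}x|\diff t
\]
has kernel $\mathcal N$. So we can fix $\Gamma>0$, and then $c\in(0,1]$, such that
\begin{equation}\label{E:const}
2\dist(x,\mathcal N)\leq\Gamma\nu(x)\leq\frac{|x|}{8c}\qquad\text{for all }x\in\R^n.
\end{equation}
With the programs of Lemma~\ref{L:fam} and $\ell(r)=T(r)+1/r$, the controller is
\begin{equation}\label{E:two}
\left\{
\begin{aligned}
\dot r&=b(\theta)(\Gamma|y|-r)\\
\dot\theta&=h(\theta)+(1-h(\theta))\,\omega\\
u&=w_r(\ell(r)\theta),
\end{aligned}
\right.
\qquad
\omega=\frac1{\ell(r)\,\sigma_r(\ell(r)\theta,y)}+(|y|-2r)_+ .
\end{equation}
For $r=0$ we set $u=0$ and $\omega=|y|$. These maps are continuous on $\R_+\times S^1\times\R^p$. Indeed, $|u|\leq r$, the first term of $\omega$ is at most $2r$, and the program takes the value $(0,1)$ when $\theta\notin(0,1)$. Since $\dot r\geq0$ at $r=0$, solutions exist from every initial condition. They are complete in positive time because $u$ is bounded.

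\begin{lem}\label{L:conv}
The set $\{x=0,\ r=0\}$ is globally asymptotically stable for \eqref{E:sys}, \eqref{E:two}.
\end{lem}

\begin{proof}
Set $W=|x|+cr$. The angle is non-decreasing, $r$ is constant when $\theta\notin J$, and $|x|$ is non-increasing when $\theta\notin(0,1)$. While $\theta\in[0,1]$, we have $\dot\theta\geq(|y|-2r)_+$, so Lemma~\ref{L:bound} applies. While $\theta\in J$, $\max\{r,\Gamma|x|\}$ is non-increasing. Hence $W$ grows at most by a fixed factor over any time interval during which $\theta$ makes at most one turn.

Consider a complete turn starting at $\theta=2$. Let $(x_0,r_0)$, $(x_1,r_1)$ and $(x_2,r_1)$ be the values of $(x,r)$ at the start, at the end of $J$, and at the end of the turn. Then $x_1=e^{T_0A_0}x_0$. Decomposing $x_0$ along $\mathcal N\oplus\mathcal N^\perp$ and using \eqref{E:const}, we get
\[
r_1=\frac{r_0}4+\Gamma\nu(x_0),\qquad|x_1|\leq\frac{|x_0|}{16\Lambda}+\frac{r_1}2 .
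\]
If $|x_1|>r_1$, then $|x_1|\leq|x_0|/(8\Lambda)$, and Lemma~\ref{L:bound} gives $|x_2|\leq2\Lambda|x_1|\leq|x_0|/4$.

If $|x_1|\leq r_1$, then $|x_2|\leq cr_1$. This is clear for $r_1=0$. For $r_1>0$, use $s=\ell(r_1)\theta$ as time while $\theta\in[0,1]$. The resulting equation for $x$ is locally Lipschitz in $x$ and coincides with \eqref{E:prog} where $|y|\leq2r_1$. By Lemma~\ref{L:fam} and uniqueness, $x$ is a trajectory of the program, which gives the bound.

In both cases, \eqref{E:const} yields
\[
|x_2|+cr_1\leq\frac{|x_0|}4+2cr_1\leq\frac12\big(|x_0|+cr_0\big).
\]
This proves stability. It also proves convergence when there are infinitely many turns.

Otherwise, $\theta$ converges to a zero of $h$. Then $r$ is eventually constant and $\omega$ is integrable. The first term of $\omega$ forces this constant to be $0$. So eventually $u=0$ and $\omega=|y|$. Thus $y$ is integrable, and $\dot x=(A_0-LC)x+Ly$ gives $x\to0$.
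\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:two}]
Lemma~\ref{L:conv} shows that (i) implies (iii), and (iii) implies (ii). Assume (ii) and fix $z_0$ in the rest set $K$. For small $x_0$, a closed-loop solution from $(x_0,z_0)$ has $x$ and $u$ small, and $x\to0$. The small path $s\mapsto k(z_0,sCx_0)$ joins $0$ to $u(0)$ in $\U$. This gives Assumption~\ref{A:ctrb}.

For detectability we argue as in \cite[Theorem 2.5]{perspectives}. By stability, a solution from $(0,z_0)$ has the form $(0,z(t))$ with $z(t)\in K$. If $x_0\in\mathcal N$, then $(e^{tA_0}x_0,z(t))$ is also a solution. So $e^{tA_0}x_0\to0$ for all small $x_0\in\mathcal N$, which is Assumption~\ref{A:det}.
\end{proof}

\subsection{An equilibrium point with three states}

We turn to Theorem~\ref{T:three}. The notation of Sections~\ref{sec:exc} to~\ref{sec:conv} is now released. The angle will be replaced by a timer that is restarted by the oscillations of the output.

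Replace $(A,B)$ by $(A\circ\lambda,B\circ\lambda)$. The input then ranges over a neighborhood of $0$ in $\R^n$, and $B(u)=B_1u+o(|u|)$, where $A_0+B_1=Df(0)$ is Hurwitz. After rescaling time, $|A(u)|\leq1/8$ for small $u$. Let $E=E(0)$. If $E=\{0\}$, then $A_0$ is Hurwitz and the controller $\dot z=-z$, $u=0$ works. Otherwise, let $\Sph$ be the unit sphere of $E$.

The pair $(C,A_0)$ is observable on $E$. So is $(B_1',A_0)$: its unobservable subspace in $E$ is invariant under the Hurwitz matrix $(A_0+B_1)'$, which acts there as the skew-symmetric map $-A_0$. In particular, $C$ and $B_1'$ are injective on $\ker A_0\subset E$. Choose a linear map $k_0$ such that $k_0(Cx)=-B_1'x$ on $\ker A_0$. For some $\beta>0$,
\begin{equation}\label{E:k0}
x'B_1k_0(Cx)<0\qquad\text{on }\Sph_0=\{x\in\Sph\mid|A_0x|\leq\beta\}.
\end{equation}
Set $\Sph_1=\{x\in\Sph\mid|A_0x|\geq\beta\}$. Both sets are compact, possibly empty, and invariant under $e^{tA_0}$.

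Given a map $g$, a \emph{free motion} is a bounded solution on $\R$ of $\dot x=A_0x$, $\dot z=g(z,Cx)$ with $x\in\Sph$. \emph{Homogeneous} means positively homogeneous of degree one.

\begin{lem}\label{L:timer}
There exist continuous homogeneous maps $g$ and $k_1$ on $\R^3\times\R^p$, a norm $V$ on $\R^3$ and $c\in(0,1]$ such that:
\begin{itemize}
\item[(a)] $\dot V\leq-V/2+|y|$ along the solutions of $\dot z=g(z,y)$;
\item[(b)] along every free motion, $V\geq c$ and $x'B_1k_1(z,y)\leq0$;
\item[(c)] along every free motion with $x\in\Sph_1$, $x'B_1k_1(z,y)<0$ at some time.
\end{itemize}
\end{lem}

\begin{proof}
Write $z=(r,\zeta,a)$. For $r>0$, set $\tau=\zeta/r$ and $\eta=y/r$. We first describe the desired dynamics along free motions, and define $g$ in Step 4.

\medskip\noindent\textbf{Step 1: the trigger.}
Let $\dot r=-r+|y|$. Along a free motion, $r=\int_0^\infty e^{-t}|Ce^{-tA_0}x|\diff t$. This expression is a norm on $E$, so $c\leq r\leq1$ for some $c>0$. Moreover, $\eta$ is a Lipschitz function of $x\in\Sph$, and $\dot\eta$ is a continuous function of $x$.

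On an orbit in $\Sph_1$, $\eta$ is not constant. Otherwise $\dot r=(|\eta|-1)r$ would force $r$, hence $y$, to be constant, and observability would give $A_0x=0$.

There is a polynomial $\varphi$ on $\R^p$, of degree at most $n$, such that $\varphi(\eta)$ is non-constant on every orbit in $\Sph_1$. Indeed, on such an orbit $\eta$ takes distinct values at some $n+1$ rational times. Fix these times, and let $x(0)$ range over the open subset of $\Sph$ where the values are distinct. By interpolation, the equality of $\varphi$ at these points amounts to $n$ independent linear conditions on $\varphi$, which are locally Lipschitz in $x(0)$. Since $\dim\Sph<n$, the polynomials satisfying them for some $x(0)$ form a null set. It suffices to choose $\varphi$ outside countably many such sets.

By compactness, there is $N$ such that every orbit in $\Sph_1$ has a time interval on which $N\varphi(\eta)$ is monotone and varies by at least $4\pi$. Set
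\[
s=\sin(N\varphi(\eta)).
\]
On every orbit in $\Sph_1$, $s$ then increases monotonically from $-1$ to $1$ on some interval $[t_1,t_2]$. Choose $h>0$ so small that, along all free motions, $s$ varies by at most $1/10$ in time $3h$.

\medskip\noindent\textbf{Step 2: the timer.}
Suppose that along free motions
\begin{equation}\label{E:tau}
h\dot\tau=G(\tau,s):=\sat_1\big(10(s+\tau-\tau^3)\big),\qquad|\tau|\leq2.
\end{equation}
Call a time $t$ \emph{regular} if $\tau(t)\in[0,1]$ and $s(t)>1/4$. We have $G=1$ for $\tau\in[0,1]$ and $s\geq1/10$. So if $t$ is regular and $t_0=t-h\tau(t)$, backward uniqueness gives $\tau(t')=(t'-t_0)/h$ for all $t'\in[t_0,t]$.

Now let $x\in\Sph_1$, and take $[t_1,t_2]$ from Step 1. Since $G=-1$ for $\tau\geq-1$ and $s\leq-1/2$, the choice of $h$ gives $\tau(t_1)\leq-1$. By symmetry, $\tau(t_2)\geq1$. At the first time in $[t_1,t_2]$ at which $\tau=-1/2$, we have $\dot\tau\geq0$, hence $s\geq3/8$. By monotonicity, $s\geq3/8$ from then until $t_2$. So $\tau$ crosses $[0,1]$ during an interval $[t_0,t_0+h]$ of regular times.

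\medskip\noindent\textbf{Step 3: the measurement.}
By observability of $(B_1',A_0)$ on $E$ and compactness, there are $1/2=\tau_0<\tau_1<\dots<\tau_d<1$ and $v_1,\dots,v_d\in\R^n$ such that
\[
\max_{1\leq i\leq d}\ell_i(\tau_i,\xi)>2\quad\text{for all }\xi\in\Sph,\qquad\text{where }\ell_i(\tau,\xi)=-(e^{h\tau A_0}\xi)'B_1v_i .
\]
Using \eqref{E:form} successively on the intervals $(\tau_{i-1},\tau_i)$, choose $\psi\in C_c^\infty((1/2,1),\R^p)$ such that
\[
\bar a(\tau,\xi):=h\int_{1/2}^\tau e^{-h(\tau-\sigma)}\psi(\sigma)'Ce^{h\sigma A_0}\xi\diff\sigma
\]
satisfies $\bar a(\tau_i,\cdot)=\ell_i(\tau_i,\cdot)$ on $E$ for $1\leq i\leq d$. Choose continuous $\chi_i\geq0$ with $\chi_i(\tau_i)=1$, whose supports are disjoint subsets of $(1/2,1)$ on which $|\bar a-\ell_i|<c/2$ for all $\xi\in\Sph$. Choose a continuous $\mu\geq0$, supported in $(0,1/2)$, with $e^{-h\int\mu}\max|\psi|<c/2$. Suppose that along free motions
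\begin{equation}\label{E:a}
\dot a=-a-\mu(\tau)a+\psi(\tau)'y,\qquad|a|\leq\max|\psi|.
\end{equation}
At a regular time with $\tau\geq1/2$, Step 2 and variation of constants give $|a-\bar a(\tau,x(t_0))|<c/2$. Hence
\begin{equation}\label{E:meas}
|a+x'B_1v_i|<c\qquad\text{at every regular time with }\chi_i(\tau)>0.
\end{equation}
Define $k_1=0$ for $r\leq0$, and for $r>0$
\[
k_1=(s-\tfrac14)_+\min\{(a-r)_+,r\}\sum_{i=1}^d\chi_i(\tau)v_i .
\]
This map is homogeneous. It is continuous because $|k_1|=O(r_+)$. If $k_1\neq0$ along a free motion, then the time is regular and $a>r\geq c$, so \eqref{E:meas} gives $x'B_1k_1<0$. If $x\in\Sph_1$, consider the crossing found in Step 2 and choose $i$ with $\ell_i(\tau_i,x(t_0))>2$. When $\tau=\tau_i$, \eqref{E:meas} gives $a>1\geq r$, so $k_1\neq0$.

\medskip\noindent\textbf{Step 4: definition of $g$.}
With $S=(1+\max|\psi|)/c$, consider the bounded functions
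\[
H_1=\frac{G(\tau,s)}h+\sat_S(|\eta|)\sat_2(\tau),\qquad
H_2=\sat_S(\psi(\tau)'\eta)-\mu(\tau)\sat_S(a/r),
\]
defined for $r>0$. Let $g$ be the continuous homogeneous map given by
\[
\dot r=-r+|y|,\qquad\dot\zeta=-\zeta+r_+H_1,\qquad\dot a=-a+r_+H_2,
\]
where $r_+H_i=0$ for $r\leq0$. Then (a) holds with $V=|r|+\kappa(|\zeta|+|a|)$ for small $\kappa>0$, and $V\geq c$ along free motions.

Along a free motion, $|\eta|\leq1/c$. Hence $\dot\tau=G/h+|\eta|(\sat_2(\tau)-\tau)$, and $|\tau|$ decreases at rate at least $1/h$ when $|\tau|\geq2$. Also $\frac{\diff}{\diff t}|a|\leq-|a|+\max|\psi|$. Boundedness in negative time forces $|\tau|\leq2$ and $|a|\leq\max|\psi|$. So $\sat_2$ and $\sat_S$ are inactive, and \eqref{E:tau} and \eqref{E:a} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:three}]
By (a), free motions satisfy $V\leq2$. They form a shift-invariant set that is compact for locally uniform convergence. By (b) and (c), there are therefore $T,\gamma>0$ such that $\int_0^Tx'B_1k_1\leq-\gamma$ along all free motions with $x\in\Sph_1$. Set $k_2=k_1+\kappa_0k_0$. For small $\kappa_0>0$,
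\begin{equation}\label{E:gain}
\int_0^T\frac{x'B_1k_2(z,y)}{1-\vartheta+\vartheta(V(z)+|y|)}\diff t<0
\end{equation}
for all free motions and all $\vartheta\in[0,1]$. On $\Sph_0$ this follows from (b) and \eqref{E:k0}. On $\Sph_1$, the denominator lies in $[c,3]$, so the integral is at most $-\gamma/3+O(\kappa_0)$.

For small $\alpha>0$, consider the controller
\[
\dot z=g(z,y),\qquad u=\frac{\alpha\,k_2(z,y)}{1+V(z)+|y|}.
\]
Then $|u|=O(\alpha)\min\{1,V+|x|\}$, so the input is admissible and as small as required. The closed-loop vector field is $O(V+|x|)$, so solutions are complete and the only solution through the origin is constant. Where $V\geq8|x|$, we have $\dot V\leq-3V/8$. Where $V\leq16|x|$, we have $|\dot x|\leq|x|/4$ if $\alpha$ is small. Hence the cone $\mathcal C=\{V\leq8|x|\}$ is positively invariant, and solutions decay exponentially as long as they stay outside it.

We claim that for small $\alpha$, every non-zero solution lying in $\mathcal C$ on $[-1/\alpha,T]$ satisfies $|x(T)|<|x(0)|$. Otherwise, take counterexamples with $\alpha_j\to0$. Let $(\bar x_j,\bar z_j)$ be these solutions divided by $\rho_j=|x_j(0)|$, and set $\vartheta_j=\rho_j/(1+\rho_j)$. Their inputs are
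\[
u_j=\frac{\alpha_j\vartheta_j\,k_2(\bar z_j,C\bar x_j)}{1-\vartheta_j+\vartheta_j(V(\bar z_j)+|C\bar x_j|)} .
\]
The rescaled solutions are locally uniformly bounded and Lipschitz, and both $u_j$ and $B(u_j)/\rho_j$ tend to $0$ locally uniformly. Along a subsequence, $\vartheta_j\to\vartheta$ and $(\bar x_j,\bar z_j)$ converges to a solution on $\R$ of $\dot x=A_0x$, $\dot z=g(z,Cx)$. This limit lies in $\mathcal C$ and satisfies $|x(T)|\geq|x(0)|=1$. So $x\in\Sph$, and the limit is a free motion. By \eqref{E:energy}, $\int_0^T\bar x_j'B(u_j)\geq0$. Dividing by $\alpha_j\vartheta_j$ and passing to the limit contradicts \eqref{E:gain}.

Fix such an $\alpha$. If a solution is in $\mathcal C$ at time $t_0$, the claim gives $|x(t)|\leq e^{(T+1/\alpha)/4}|x(t_0)|$ for all $t\geq t_0$. This proves stability. Moreover, $|x(t_0+1/\alpha+iT)|$ decreases to a limit $l$ as $i\to\infty$. If $l>0$, a limit of time shifts of the solution lies in $\mathcal C$ and has $|x(0)|=|x(T)|=l$, contrary to the claim. So the solution converges to $0$.
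\end{proof}

\subsection{No bound on the order for equilibrium points}

Denote suspension by $\Sigma$. We use classical facts on the Whitehead square $[\iota_N,\iota_N]\in\pi_{2N-1}(S^N)$. Like every Whitehead product, it has zero suspension. It is non-zero unless $N\in\{1,3,7\}$ \cite{Adams60}. It is a $q$-fold suspension if $S^N$ carries $q$ everywhere independent vector fields \cite{James}. The Hurwitz--Radon construction gives at least $2k-1$ such fields on $S^{2^k-1}$ (see \cite{Adams62}).

\begin{proof}[Proof of Theorem~\ref{T:no}]
Set $N=2^{q+3}-1$, $a=N-q$ and $j=2N-q$. By the facts above, there is $\nu\in\pi_{j-1}(S^a)$ with $\Sigma^q\nu\neq0$ and $\Sigma^{q+1}\nu=0$.

\medskip\noindent\textbf{Step 1: the system.}
The mapping cone $S^a\cup_\nu e^j$ has the homotopy type of a finite polyhedron. Let $Y\subset\R^l$ be the interior of a compact regular neighborhood of this polyhedron. Let $\pi:Y\to S^j$ be a Lipschitz map representing the collapse of $S^a$. It induces an isomorphism on $H_j$, so it is onto. Define $b:\R\times\R^l\to\R^{j+1}$ by
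\[
b(t,v)=t\dist(v/t,\R^l\setminus Y)\,\pi(v/t)\quad\text{on }\Omega=\{t>0,\ v/t\in Y\},
\]
and $b=0$ elsewhere. This map is Lipschitz, homogeneous and onto. The system
\[
\dot x_1=b(u_1),\qquad\dot x_2=-x_2+u_2,\qquad y=x_1,
\]
with $x_2\in\R^D$ and $D=j+q+2$, satisfies Assumptions~\ref{A:diss} and~\ref{A:det}.

For $d\geq1$, set $\beta_d(u_1,\zeta)=(b(u_1),\zeta)$ on $\R^{1+l}\times\R^d$, and $J_d=\{\beta_d\neq0\}$. The set $J_d$ is the union of the open sets $\Omega\times\R^d$ and $\R^{1+l}\times(\R^d\setminus\{0\})$. So it has the homotopy type of the join $Y*S^{d-1}\simeq\Sigma^dY$. Covering $\R^{j+1+d}\setminus\{0\}$ in the same way identifies $\beta_d$ with $\Sigma^d\pi$. We claim that
\begin{equation}\label{E:split}
\Sigma^d\nu=0\iff\deg(\beta_d\circ\phi)=\pm1\text{ for some continuous }\phi:S^{j+d}\to J_d .
\end{equation}
If $\Sigma^d\nu=0$, then $\Sigma^dY\simeq S^{a+d}\vee S^{j+d}$, and the second sphere gives $\phi$. Conversely, $\phi$ and the bottom cell define a map $S^{a+d}\vee S^{j+d}\to\Sigma^dY$ inducing an isomorphism in homology. Both spaces are simply connected, so it is a homotopy equivalence. The inclusion of $S^{a+d}$ is then injective on homotopy groups. It sends $\Sigma^d\nu$ to $0$, so $\Sigma^d\nu=0$.

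\medskip\noindent\textbf{Step 2: no controller of order at most $q$.}
Suppose that one exists. Adding equations $\dot z_i=-z_i$, we may assume that its order is $q$. Let $k^{(1)}$ be the $u_1$-component of $k$. The origin of $\R^{j+1+q}$ is asymptotically stable for the continuous vector field $\beta_q\circ\phi$, where $\phi(x_1,z)=(k^{(1)}(z,x_1),g(z,x_1))$. Such a field has no zero on small spheres and has degree $\pm1$ there (\cite[Theorem 52.1]{KZ}; see \cite[Chapter 11]{book} when solutions are not unique). By \eqref{E:split}, $\Sigma^q\nu=0$, a contradiction.

\medskip\noindent\textbf{Step 3: an auxiliary vector field.}
It remains to check (S). Apply \eqref{E:split} with $d=q+1$. Compose $\phi$ with a reflection if needed, and extend it to a homogeneous map $(\phi_1,\phi_2)$ on $\R^D$. Then $G=(b\circ\phi_1,\phi_2):\R^D\to\R^D$ vanishes only at $0$ and has the degree of $v\mapsto-v$. On $S^j\times\R^D$, the zeros of $G(v)+(\xi,0)$ lie in the open set
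\[
\mathcal O=\{(\xi,v)\mid\xi'b(\phi_1(v))<0\}.
\]
For large $|v|$, this map can be deformed without zeros to $G(v)$, and then to $-v$ by Hopf's degree theorem. After smoothing, we get a smooth $H:S^j\times\R^D\to\R^D$ whose zeros lie in $\mathcal O$, with $H=-v$ for $|v|\geq R$. Let $K_0\subset\mathcal O$ be a compact neighborhood of the zeros.

Consider the flow $\dot\xi=0$, $\dot v=H(\xi,v)$. We construct finitely many pairwise disjoint compact \emph{pieces}, of arbitrarily small diameter, such that every forward orbit meets $K_0$ or a piece (compare \cite{Wilson}). Every forward orbit meets $\{|v|\leq R\}$. Take finitely many flow boxes $\Delta\times[-1,2]$, with $\Delta$ a compact disc, whose parts $\Delta\times[-1,1]$ cover $\{|v|\leq R\}\setminus\operatorname{int}K_0$. Treat the boxes one at a time. The pieces already chosen lie in transversals, so they meet each orbit segment of the current box in a finite set. Each point of $\Delta$ thus has a small compact neighborhood $\Delta'$ such that $\Delta'\times\{t\}$ misses them for all $t$ in some open subinterval of $(1,2)$. Extract a finite cover of $\Delta$ and choose distinct heights $t$. The resulting sets $\Delta'\times\{t\}$ are the new pieces.

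Take the diameters smaller than $1$ and than the distance from $K_0$ to the complement of $\mathcal O$. Add to $K_0$ the pieces that meet it; the result is still contained in $\mathcal O$. On each remaining piece, $\xi'b(u_1)<0$ for some constant $u_1$, because $b$ is onto. Multiply these constants, and a smooth approximation of $\phi_1$ near $K_0$, by cut-off functions with small disjoint supports. Since $b$ is homogeneous, the sum is a smooth compactly supported map $U(\xi,v)$ with two properties. At each point, either $U=0$ or $\xi'b(U)<0$. Every forward orbit meets $\{U\neq0\}$.

\medskip\noindent\textbf{Step 4: the state feedback.}
Set $\lambda=0$ for $x_1=0$, and otherwise
\[
\lambda(x)=|x_1|\big(U(\xi,v),\,H(\xi,v)+v\big),\qquad\xi=\frac{x_1}{|x_1|},\quad v=\frac{x_2}{|x_1|}.
\]
This map is homogeneous and smooth away from $0$, hence Lipschitz. In closed loop, $\frac{\diff}{\diff t}|x_1|=|x_1|\,\xi'b(U)\leq0$ and $\dot x_2=-x_2+O(|x_1|)$. So $0$ is stable and all solutions are bounded. Suppose that $|x_1|$ has a positive limit. By LaSalle's principle, $U=0$ on the $\omega$-limit set. On this invariant set, $\dot x_1=0$ and $\dot v=H(\xi,v)$, which contradicts Step 3. Hence $x_1\to0$, and then $x_2\to0$.
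\end{proof}

\section{Examples and applications}\label{sec:appli}

\begin{exmp}[Chain of oscillators]\label{ex:chain}
Let $d(s)=\prod_{i=1}^N(s^2+\omega_i^2)$ with distinct $\omega_i>0$. A chain of $N$ masses and springs attached to a wall, pushed at one end and measured at the other, has a transfer function proportional to $1/d$ for such a $d$. Let $(A_0,b,C)$ be a minimal realization of $1/d$ with $A_0$ skew-symmetric, and consider
\[
\dot x=(1+u)A_0x+bu,\qquad y=Cx,\qquad x\in\R^{2N}.
\]
This extends the harmonic oscillator of \cite[Example 13]{source} to $N$ modes. The system is dissipative, and unobservable for $u\equiv-1$. Its linearization is controllable and observable. The controller of \cite{source} has order $2N$, while Theorem~\ref{T:three} gives a globally asymptotically stable equilibrium with order $3$ for every $N$.

In contrast, a $C^1$ controller with a Hurwitz closed-loop linearization has order $q\geq N$. Indeed, the characteristic polynomial is $\chi=d\,p_1-p_2$, with $p_1$ monic of degree $q$ and $\deg p_2\leq q$. After a perturbation, $p_1$ has no imaginary root. As $\omega$ runs over $\R$, the argument of $\chi(i\omega)\overline{p_1(i\omega)}$ increases by at least $(2N+q)\pi-q\pi$. So its imaginary part is non-zero and has at least $2N-1$ real roots. Since $d(i\omega)$ is real, this imaginary part is an odd polynomial of degree at most $2q-1$.

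For $N=1$, the linearized plant also shows that order $0$ is not enough in Theorems~\ref{T:two} and~\ref{T:three}: the equation $\ddot y+\omega_1^2y=k(y)$ conserves $\frac12\dot y^2+\int_0^y(\omega_1^2s-k(s))\diff s$.
\end{exmp}

\begin{exmp}[A system with no continuous state feedback]\label{ex:screw}
Consider
\[
\dot x_1=u_1-u_2x_2,\qquad\dot x_2=u_2x_1,\qquad\dot x_3=u_2,\qquad y=x.
\]
Here $A(u)$ is skew-symmetric. The system is driftless and bracket generating, so Chow's theorem and a slow reparametrization of time give Assumption~\ref{A:ctrb}. The velocities $(0,\eps,0)$ with $\eps\neq0$ are not attained, so Brockett's condition (see \cite[Chapter 11]{book}) excludes (S). Thus \cite[Theorem 4]{source} does not apply, while Theorem~\ref{T:two} does.
\end{exmp}

\section{Conclusion}

A dissipative state-affine system that can be stabilized locally by some controller \eqref{E:ctrl} can be stabilized globally, with arbitrarily small inputs, by a controller made of one amplitude and one free angle. If the closed loop must have an asymptotically stable equilibrium point, three states suffice under target detectability when a state feedback yields a Hurwitz linearization, and no fixed number suffices in general. We claim only continuity for these controllers, and we give no rate of convergence. We do not know whether the order can be lowered to $1$ in Theorem~\ref{T:two}, or to $1$ or $2$ in Theorem~\ref{T:three}.

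\begin{thebibliography}{99}\small

\bibitem{Adams60} J.~F. Adams. On the non-existence of elements of Hopf invariant one. \emph{Ann. of Math.}, 72:20--104, 1960.

\bibitem{Adams62} J.~F. Adams. Vector fields on spheres. \emph{Ann. of Math.}, 75:603--632, 1962.

\bibitem{contractive} V.~Andrieu, L.~Brivadis, J.-P. Gauthier, L.~Sacchelli, and U.~Serres. From local to global asymptotic stabilizability for weakly contractive control systems. arXiv:2005.09872, 2020.

\bibitem{analytic} V.~Andrieu, L.~Brivadis, J.-P. Gauthier, L.~Sacchelli, and U.~Serres. Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback. arXiv:2401.07587, 2024.

\bibitem{AW} Z.~Artstein and G.~Weiss. State nullification by memoryless output feedback. \emph{Math. Control Signals Systems}, 17:38--56, 2005.

\bibitem{BJKS} B.~Bonnard, V.~Jurdjevic, I.~Kupka, and G.~Sallet. Transitivity of families of invariant vector fields on the semidirect products of Lie groups. \emph{Trans. Amer. Math. Soc.}, 271:525--535, 1982.

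\bibitem{perspectives} L.~Brivadis, J.-P. Gauthier, L.~Sacchelli, and U.~Serres. New perspectives on output feedback stabilization at an unobservable target. \emph{ESAIM Control Optim. Calc. Var.}, 27:102, 2021.

\bibitem{switched} L.~Brivadis and L.~Sacchelli. Output feedback stabilization of non-uniformly observable systems by means of a switched Kalman-like observer. arXiv:2211.08786, 2022.

\bibitem{Coron90} J.-M. Coron. A necessary condition for feedback stabilization. \emph{Systems Control Lett.}, 14:227--232, 1990.

\bibitem{Coron92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5:295--312, 1992.

\bibitem{book} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem{CP} J.-M. Coron and L.~Praly. Adding an integrator for the stabilization problem. \emph{Systems Control Lett.}, 17:89--104, 1991.

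\bibitem{GK} J.-P. Gauthier and I.~Kupka. A separation principle for bilinear systems with dissipative drift. \emph{IEEE Trans. Automat. Control}, 37:1970--1974, 1992.

\bibitem{James} I.~M. James. Whitehead products and vector-fields on spheres. \emph{Proc. Cambridge Philos. Soc.}, 53:817--820, 1957.

\bibitem{JQ} V.~Jurdjevic and J.~P. Quinn. Controllability and stability. \emph{J. Differential Equations}, 28:381--389, 1978.

\bibitem{Kabamba} P.~T. Kabamba. Control of linear systems using generalized sampled-data hold functions. \emph{IEEE Trans. Automat. Control}, 32:772--783, 1987.

\bibitem{KZ} M.~A. Krasnosel'ski\u{\i} and P.~P. Zabre\u{\i}ko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{source} L.~Sacchelli, L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier. Dynamic output feedback stabilization of non-uniformly observable dissipative systems. arXiv:1911.07595, 2019.

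\bibitem{templates} L.~Sacchelli, L.~Brivadis, U.~Serres, and I.~Ben Yaacov. Output feedback stabilization of polynomial state-affine control systems using control templates. arXiv:2403.01869, 2024.

\bibitem{Sontag} E.~D. Sontag. Universal nonsingular controls. \emph{Systems Control Lett.}, 19:221--224, 1992.

\bibitem{SW} E.~D. Sontag and Y.~Wang. Output-to-state stability and detectability of nonlinear systems. \emph{Systems Control Lett.}, 29:279--290, 1997.

\bibitem{Wilson} F.~W. Wilson. On the minimal sets of non-singular vector fields. \emph{Ann. of Math.}, 84:529--536, 1966.

\end{thebibliography}

\end{document}
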